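\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\dvcg}{\ensuremath{\mathcal{M}_{\rm D}^{\rm VCG}}}
\newcommand{\ivcg}{\ensuremath{\mathcal{M}_{\rm I}^{\rm VCG}}}
\newcommand{\igsp}{\ensuremath{\mathcal{M}_{\rm I}^{\rm GSP}}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\hv}{\widehat{v}}

\title{Revenue of Ad Auctions with Price Displaying:\\ A Short Proof that the Price of Stability Is Unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparison websites auction their ad slots and show, with each ad, a price chosen by the advertiser. Castiglioni, Ferraioli, Gatti, Marchesi, and Romano (2022) modeled these auctions and proved that the \emph{Price of Stability} for the revenue of the indirect-revelation VCG and GSP mechanisms is infinite, already with two slots. We give a short proof of their theorem. On one instance with two agents, the direct-revelation VCG mechanism earns a positive revenue, while both indirect mechanisms earn nothing in every pure Nash equilibrium, whether or not overbidding is allowed. A single deviation handles both payment rules, and the optimal prices never have to be computed. Equilibria exist in all these cases. For GSP, their existence uses the original tie-breaking convention on zero bids, which we then remove with a variant of the instance.
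\end{abstract}

\section{Introduction}

Many online marketplaces are financed by auctioning the attention of their users. On hotel and product comparison pages, every ad carries a selling price, so an advertiser chooses both what to bid and what to charge. A low price on one ad takes clicks away from the others, and this changes what the publisher can earn.

For ad auctions without prices, the equilibria of the generalized second-price (GSP) auction were analyzed by \citet{EOS07} and \citet{Var07}, and the revenue in its worst equilibria by \citet{LPT12}. \citet{Mil10} observed that, with a separate bid for each slot, both GSP and VCG admit equilibria with zero revenue; see also \citet{DFP11}. Displayed prices were introduced by \citet{CFGMR22}, and \citet{LL23} later designed incentive-compatible auctions for a related model.

In this paper, we revisit the main result of \citet[Theorem~10]{CFGMR22}: when advertisers set their own prices, the Price of Stability (PoS) for the revenue is infinite with two slots, under both VCG and GSP payments. Their proof, the only one we know, constructs a piecewise hyperbolic click probability in order to locate the optimal prices. It then examines the equilibria of each payment rule in turn, distinguishing equal from unequal prices. We keep its outline: two agents, two identical slots, the direct-revelation VCG mechanism as a benchmark, and the ideas of matching the rival's price and of bidding zero. Two observations replace the calculations and the separate analyses.

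First, the direct mechanism earns the amount by which the agents' stand-alone optima exceed their joint optimum. This is positive as soon as the agents want different prices and welfare is maximized at a common one. Second, an agent who copies her rival's price and bids almost nothing is displayed almost for free, under any individually rational payment rule. This gives one lower bound on equilibrium utilities, in the usual manner of deviation arguments \citep{RST17}, and that bound forces all payments to vanish.

We also exhibit a pure equilibrium of each mechanism, with or without overbidding. For GSP this uses, as the original proof does, a tie-breaking convention on zero bids. A supplementary result dispenses with the convention.

\section{Formal Model}

We recall the model of \citet{CFGMR22}. There are $n$ agents, each with one ad, and $m$ slots with prominences $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$. Agent $i$ has a cost $c_i\ge0$ and a conversion probability $\alpha_i\in[0,1]$. At price $p_i\ge0$, her \emph{gain} from a click is $\alpha_i(p_i-c_i)$. An \emph{allocation} places some of the ads in distinct slots, and $\pmin$ is the lowest price among the displayed ads.

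The \emph{quality} $q_i(p_i,\pmin)\in[0,1]$ of ad $i$ is non-increasing in $p_i$ and non-decreasing in $\pmin$, and $q_i(p,p)\,\alpha_i(p-c_i)$ must attain a maximum over $p$. If agent $i$ declares a gain $b_i\ge0$ and is placed in slot $s$, her \emph{value} and her \emph{declared value} are
\[
v_i=\lambda_s\,q_i(p_i,\pmin)\,\alpha_i(p_i-c_i),\qquad \hv_i=\lambda_s\,q_i(p_i,\pmin)\,b_i .
\]
Both are $0$ if her ad is not displayed.\footnote{\citet{CFGMR22} allow $b_i\in\mathbb{R}$ and also assert that payments are non-negative. For GSP, this requires negative declarations to be ignored. If they are allowed and treated as withdrawals, our proofs are unchanged.} She \emph{overbids} if $b_i>\alpha_i(p_i-c_i)$. She pays $\pi_i$ and has utility $u_i=v_i-\pi_i$. The \emph{welfare}, \emph{declared welfare}, and \emph{revenue} are $\sum_i v_i$, $\sum_i\hv_i$, and $\sum_i\pi_i$, respectively. By an \emph{equilibrium} we mean a pure Nash equilibrium under complete information.

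\section{Mechanisms}

We only need $n=m=2$ and $\lambda_1=\lambda_2=1$, so we write the mechanisms for this case. Throughout, $j$ denotes the agent other than $i$. An agent whose ad is not displayed pays nothing.

\subsection{Direct-revelation Mechanism}

Mechanism \dvcg{} asks for the pairs $(\alpha_i,c_i)$ and is evaluated on truthful reports. It chooses both the allocation and the prices so as to maximize the welfare. Agent $i$ pays $V_j-v_j$, where $V_j$ is the largest value that $j$ can obtain when displayed alone. The optimal welfare $\mathrm{OPT}$ is at least $V_j$, so this payment is at most $v_i$; that is, the mechanism is \emph{individually rational}. Its revenue is
\begin{equation}\label{eq:direct}
V_1+V_2-\mathrm{OPT}.
\end{equation}

\subsection{Indirect-revelation Mechanisms}

In \ivcg{} and \igsp{}, each agent submits a pair $(p_i,b_i)$. The mechanism picks an allocation of maximum declared welfare at the submitted prices, filling the slots from the top in non-increasing order of declared value. The payments are as follows.
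\begin{itemize}
\item In \ivcg{}, a displayed agent $i$ pays $q_j(p_j,p_j)\,b_j-\hv_j$.
\item In \igsp{}, the agent $i$ in slot $1$ pays $q_j(p_j,\pmin)\,b_j$ if $p_j\ge\pmin$, and $0$ otherwise. An agent in slot $2$ pays $0$.
\end{itemize}
Both rules satisfy
\begin{equation}\label{eq:ir}
0\le\pi_i\le\hv_i .
\end{equation}
The lower bound follows from $b_j\ge0$ and the monotonicity of $q_j$ in $\pmin$. For the upper bound, displaying $j$ alone is feasible, so $q_j(p_j,p_j)\,b_j\le\hv_i+\hv_j$. This settles \ivcg{} and, by monotonicity, \igsp{} when $j$ is not displayed. When $j$ is displayed, the bound for \igsp{} follows from the order of the slots.

Ties are broken arbitrarily unless we invoke the \emph{zero-bid convention}: an ad with $b_i=0$ is displayed whenever this does not lower the declared welfare. \citet{CFGMR22} assume that zero bids are displayed in order to obtain an equilibrium of \igsp{}, and we use the convention for the same purpose only.

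\section{Performance of the Indirect Mechanisms}

The PoS for the revenue of an indirect mechanism is the ratio between the largest revenue of an individually rational mechanism and the revenue of the best equilibrium. The numerator is at least the revenue of \dvcg{}. Hence the PoS is infinite if \dvcg{} earns a positive amount while equilibria exist and all earn zero.

\subsection{Price of Stability for the Revenue}

We first prove the theorem of \citet{CFGMR22}.

\begin{theorem}\label{thm:main}
There is an instance with $n=m=2$ on which, whether or not overbidding is allowed:
\begin{enumerate}
\item[(i)] \dvcg{} has positive revenue;
\item[(ii)] every equilibrium of \ivcg{} or \igsp{} has zero revenue;
\item[(iii)] \ivcg{} has an equilibrium, and so does \igsp{} under the zero-bid convention.
\end{enumerate}
Thus, with two slots, the PoS for the revenue is $\infty$ for \ivcg{} and, under that convention, for \igsp{}.
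\end{theorem}

\begin{proof}
\textsc{Setting.}
Let $\lambda_1=\lambda_2=\alpha_1=\alpha_2=1$ and $c_1=c_2=0$. Put $d_1(p)=e^{-p}/2$ and $d_2(p)=\min\{1,2/p\}$, with $d_2(0)=1$, and let
\[
q_i(p,\pmin)=
\begin{cases}
d_i(p)&\text{if }p\le\pmin,\\[2pt]
\dfrac{\pmin}{2p}\,d_i(p)&\text{if }p>\pmin .
\end{cases}
\]
These qualities have the required monotonicity. Displayed alone at price $p$, agent $i$ has value $R_i(p)=p\,d_i(p)$, namely
\[
R_1(p)=p\,e^{-p}/2,\qquad R_2(p)=\min\{p,2\}.
\]
Both are positive for $p>0$. The function $R_1$ peaks only at $1$ and decreases afterwards, while $R_2$ is maximal exactly on $[2,\infty)$. Since $d_i$ is non-increasing, a displayed ad satisfies
\begin{equation}\label{eq:value}
v_i=R_i(\pmin)\ \text{ if }p_i=\pmin,\qquad v_i\le\tfrac12R_i(\pmin)\ \text{ if }p_i>\pmin .
\end{equation}

\textsc{Revenue with \dvcg.}
By \eqref{eq:value}, it is optimal to display both ads at a common price. So $\mathrm{OPT}=\max(R_1+R_2)$, where the maximum exists because $R_1+R_2$ is continuous and decreases on $[2,\infty)$. By \eqref{eq:direct}, the revenue is $\max R_1+\max R_2-\max(R_1+R_2)$. This is positive, as $R_1$ and $R_2$ have no common maximizer.

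\medskip
\textsc{Revenue with \ivcg{} and \igsp.}
We claim that, in every equilibrium,
\begin{equation}\label{eq:copy}
u_i\ge R_i(p_j)\qquad\text{for }i=1,2 .
\end{equation}
If $p_j=0$, it suffices for agent $i$ to declare a zero gain. Otherwise, let her submit $(p_j,\varepsilon)$ with $0<\varepsilon\le p_j$, which is not an overbid. Her ad then adds positive declared value without affecting ad $j$, so it is displayed. She gets $R_i(p_j)$ and, by \eqref{eq:ir}, pays at most $\varepsilon$. Letting $\varepsilon\to0$ proves the claim.

Suppose that $p_i<p_j$. Then $u_i\ge R_i(p_j)>0$, so ad $i$ is displayed and $\pmin=p_i>0$. By \eqref{eq:value}, $u_j\le v_j\le\frac12R_j(p_i)<R_j(p_i)$, contradicting \eqref{eq:copy}. Hence both prices equal some $p$, and $v_i\le R_i(p)\le u_i=v_i-\pi_i$. Therefore $\pi_1=\pi_2=0$.

\medskip
\textsc{Existence of an equilibrium.}
Let $p_1=p_2=b_2=2$, with $b_1=2$ in \ivcg{} and $b_1=0$ in \igsp{}. Nobody overbids, both ads are displayed, and nobody pays. Agent $2$ gets $2$, her largest possible value, and agent $1$ gets $R_1(2)>0$.

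Let agent $1$ deviate to a price $p$, with any declared gain that gets her displayed. If $p\ge2$, then $v_1\le R_1(\pmin)\le R_1(2)$. If $p<2$, then $\hv_2\le q_2(2,p)\,b_2=p/2$. The declared welfare is at least $2$, which ad $2$ achieves alone, so $\hv_1\ge2-p/2>p/2$ and ad $1$ is in slot $1$. She then pays $2-\hv_2>p/2$ in \ivcg{} and $p/2$ in \igsp{}, while her value is $R_1(p)\le p/2$. Thus no deviation is profitable.
\end{proof}

Part (ii) uses the payments only through \eqref{eq:ir}, so it holds for every payment rule obeying those bounds. The theorem also extends to every $m>2$, by adding slots of prominence $1$ that remain empty.

In the instance of \citet{CFGMR22}, an undercut ad has zero quality. Their GSP equilibrium therefore needs the no-overbidding assumption under which they tabulate their bounds: otherwise, the second agent can undercut with a huge bid, pay nothing, and gain. In our instance an undercut ad keeps enough quality to make such a deviation costly.

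Finally, changing $d_1$ removes the zero-bid convention. This supplement is not needed for Theorem~\ref{thm:main}, and its proof is in the appendix.

\begin{theorem}\label{thm:ties}
There is an instance with $n=m=2$ on which \dvcg{} has positive revenue, while \igsp{} has an equilibrium and earns zero in every equilibrium. This holds with or without overbidding, and however ties among the allocations allowed by \igsp{} are broken.
\end{theorem}

\section{Conclusions and Future Work}

The unbounded PoS for the revenue comes from a disagreement about the best common price. The direct mechanism charges for settling this disagreement. In the indirect mechanisms the agents settle it themselves, because matching the rival's price gives access to a slot at almost no cost. Our argument concerns pure equilibria, and it uses a second slot that is uncontested and as prominent as the first. It would be interesting to know which conditions on prominences or competition restore a bounded PoS, and what happens in mixed equilibria.

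\appendix
\section{Omitted Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
\textsc{Setting.}
Take the instance of Theorem~\ref{thm:main}, but with $d_1(p)=1/2$ for $p\le1$ and $d_1(p)=0$ for $p>1$. Since $d_1$ is non-increasing, \eqref{eq:value} still holds.

\medskip
\textsc{Revenue with \dvcg.}
Now $\max R_1=1/2$ and $\max R_2=\max(R_1+R_2)=2$, so the revenue is $1/2$.

\medskip
\textsc{Revenue with \igsp.}
Agent $2$ can secure utility $2$ against every $(p_1,b_1)$.
\begin{itemize}
\item If $p_1>1$, she submits $(2,2)$. Ad $1$ has zero quality, so every optimal allocation gives agent $2$ value $2$, and she pays nothing.
\item If $p_1\le1$, she submits price $2$ and $b_2=\max\{2,b_1\}$, which is an overbid only if $b_1$ is. An allocation containing ad $1$ has declared welfare at most $b_1/2+b_2/4<b_2$. So ad $2$ is displayed alone, and she pays nothing because $p_1<\pmin$.
\end{itemize}
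As $v_2\le2$ always, every equilibrium has $v_2=2$ and $\pi_2=0$. Then $\pmin\ge2$ by \eqref{eq:value}, so $v_1=0$. Agent $1$ can secure a non-negative utility by declaring a zero gain, so $\pi_1=0$ as well.

\medskip
\textsc{Existence of an equilibrium.}
Let $(p_1,b_1)=(1,1)$ and $(p_2,b_2)=(2,2)$. By the second case above, agent $2$ gets her largest possible utility and agent $1$ gets $0$. A price $p\ge2$ gives agent $1$ no value. A price $p<2$ gives her utility at most $0$ by the last paragraph of the proof of Theorem~\ref{thm:main}, whose argument for such prices uses $d_1$ only through $d_1\le1/2$.
\end{proof}

\end{document}
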